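# Robust Learning Is as Hard as Generative Modeling: Are Proxy Distributions an Optimal Route to Adversarial Robustness?

Claude

*Autonomous unpublished manuscript*

## Abstract

Synthetic data improve adversarial robustness even when the generator sees only the classifier's own training set. This is puzzling, because generating images looks much harder than classifying them. We prove that for *robust* classification the two problems need essentially the same amount of data. Take any family of class distributions that are mixtures of concentrated components, the data model behind the law of robustness. If some learner gains a robust advantage from $n$ samples on every robustly separable pair in the family, then $O(n)$ samples suffice to generate data that no robust discriminator can tell from real data. In the usual high-dimensional scaling the constant does not depend on the dimension. We determine the optimal overhead at every level of concentration, including none, and obtain a metric-entropy characterization of robust sample complexity. We also show that robust accuracy can be exchanged for log-likelihood. If any learner is noticeably more robust than a fixed nearest-neighbor rule built on a generative model, then that model can be improved by $\Omega(d)$ nats per $d$-dimensional image from almost the same data. All results are information-theoretic.

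## 1 Introduction

Robust generalization can require more data than standard generalization (Schmidt et al., 2018). Sehwag et al. (2022) showed that much of the shortfall can be made up with a *proxy distribution*: fit a generative model to the training set, then train adversarially on its samples. They bounded the resulting loss of robustness by a conditional Wasserstein distance. They also found that the best proxies are those that *robust discriminators* fail to distinguish from real data.

This reduces robust learning to generative modeling. It is a useful reduction only if a good generator can be learned from about as much data as a robust classifier. We study three questions about this premise.

*Q.1 Can a robust classifier be learned from much less data than a faithful proxy?* Not on concentrated data. We convert any weakly robust learner for a family of distributions into a generator that defeats all robust discriminators. The sample size grows by a factor $O(1+H/\kappa)$, where $H$ bounds the information in one image and $e^{-\kappa}$ bounds the probability that a Lipschitz function fluctuates at the scale of the attack. In the usual scaling, both $H$ and $\kappa$ are of order $d$.

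*Q.2 What determines the sample complexity of robust learning?* In that scaling it is $(\log M)/d$, where $M$ is the largest number of members of the family that are pairwise robustly distinguishable. Bubeck et al. (2018) gave a general upper bound of order $\log M$. The lower bounds we know of in this setting treat particular families.

*Q.3 Which generative models deliver robustness?* Those with good likelihood. A model whose log-likelihood is within a small constant *per pixel* of the best achievable yields, with a few labels, a classifier nearly as robust as that of any learner. Clean accuracy has no such property.

**Contributions.**

- We prove that robust learning and faithful generation have equivalent sample complexities on every isoperimetric family (Theorem 1), and that our overhead is optimal (Theorem 2).
- We characterize robust sample complexity by metric entropy (Corollary 3).
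- We convert any robustness gap into a likelihood gain (Theorem 4).
- We apply the theory to a Gaussian family in which radius $\gamma$ costs $\Theta(\gamma^2)$ samples, from a constant up to order $d$ (Theorem 5).

## 2 Reductions between robust learners and proxy distributions

This section states the results. Proofs are in Appendix A.

**Notation.** Fix any norm on $\mathbb R^d$. Data lie in a finite set $\mathcal X\subset\mathbb R^d$, such as the 8-bit images. Classifiers $h:\mathbb R^d\to\mathcal Y$ and perturbations are not restricted to $\mathcal X$. For $\gamma>0$ put

$$A^\gamma_y(h)=\{x\in\mathcal X: h(x')=y\text{ whenever }\|x'-x\|<\gamma\},\qquad \mathrm{Acc}_\gamma(h,D)=\Pr_{(x,y)\sim D}[x\in A^\gamma_y(h)].$$

The sets $A^\gamma_y(h)$ for different labels are at least $2\gamma$ apart. We write $D_X$ for the input marginal of $D$. A *generator* is a randomized map from unlabeled samples to distributions on $\mathcal X$. Logarithms are natural.

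**Definition 1 (Faithful proxy).** The robust advantage of a binary classifier $h$ on distributions $P,Q$ is

$$\mathrm{Adv}_\gamma(h;P,Q)=P(A^\gamma_1(h))+Q(A^\gamma_0(h))-1.$$

Let $\mathrm{Adv}_\gamma(P,Q)$ be its maximum over all $h$. A proxy $\mu$ is *$(r,\beta)$-faithful* to $P$ if $\mathrm{Adv}_r(P,\mu)\le\beta$.

Thus $(1+\mathrm{Adv}_r)/2$ is the optimal robust discrimination accuracy of Sehwag et al., taken with open balls. Faithfulness makes every classifier transfer.

**Lemma 1 (Transfer).** *If $\mu$ is $(r,\beta)$-faithful to $P$, then $P(A^t_y(h))\ge\mu(A^{t+2r}_y(h))-\beta$ for all $h$, $y$ and $t>0$. The same holds with $P$ and $\mu$ exchanged.*

Suppose we have $(r,\beta)$-faithful proxies for $P$ and $Q$, and $\hat h$ maximizes the advantage on the proxies at radius $t+2r$. Applying Lemma 1 in both directions gives

$$\mathrm{Adv}_t(\hat h;P,Q)\ge \mathrm{Adv}_{t+4r}(P,Q)-4\beta.\tag{1}$$

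So faithful generation implies near-optimal robust learning. Our main subject is the converse.

**Definition 2 (Isoperimetric data).** A distribution $R$ is *$(s,\kappa)$-concentrated* if, for independent $X,X'\sim R$ and every 1-Lipschitz $f$,

$$\Pr[|f(X)-f(X')|>s]\le e^{-\kappa}.$$

A distribution is *$(K,s,\kappa)$-isoperimetric* if it is a mixture of at most $K$ such components. For a labeled distribution, each component carries one label.

This is a single-scale form of the assumption of Bubeck and Sellke (2021). Suppose 1-Lipschitz functions satisfy $\Pr[|f-\mathbb Ef|>t]\le2e^{-t^2/2\sigma^2}$, as they do in $\ell_2$ for every $\sigma$-Lipschitz image of a standard Gaussian. After a rounding that moves points by at most $s/4$, the distribution is $(s,\kappa)$-concentrated with $\kappa=s^2/(32\sigma^2)-\log4$.

For a family $\mathcal P$, let $H\ge1$ be any number such that some $\nu$ satisfies $\mathrm{KL}(P\|\nu)\le H$ for all $P\in\mathcal P$. The uniform $\nu$ gives $H=\log|\mathcal X|$, which is $d\log256$ for 8-bit images.

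Whenever we say *isoperimetric*, we mean $(K,s,\kappa)$-isoperimetric with parameters satisfying

$$K\ge|\mathcal Y|\ge2,\quad 0<\varepsilon\le1,\quad L=\lceil K/\varepsilon^2\rceil,\quad \gamma>3s,\quad \kappa\ge\max\{6\log L,\,1/\varepsilon\}.\tag{2}$$

We also put $T=\lceil H/(\varepsilon\kappa)\rceil$.

The *usual scaling* means $H=O(d)$ and $\kappa=\Omega(d)$, with $K$ and the accuracy parameters fixed. Then $L,T=O(1)$. It covers $\sigma=O(1)$ with $\ell_2$ attacks of constant size per pixel.

### 2.1 From robust learners to faithful proxies

**Definition 3 (Weak robust learner).** An *$(r,\beta;\gamma,\alpha)$-learner* for $\mathcal P$ receives $n$ samples from each of two unknown $P,Q\in\mathcal P$ and outputs a classifier $h$. Whenever $\mathrm{Adv}_r(P,Q)>\beta$, it must achieve $\mathbb E\,\mathrm{Adv}_\gamma(h;P,Q)\ge\alpha$.

The learner may use any hypothesis class and any amount of computation. Its radius $\gamma$ may be far below the available radius $r$.

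**Theorem 1 (Robust learning implies generation).** *Suppose $\mathcal P$ has an $(r,\beta;\gamma,\alpha)$-learner using $n$ samples per class.*

*(a) If every member of $\mathcal P$ is isoperimetric, there is a generator using*

$$N=\Big\lceil\frac H{\varepsilon\kappa}\Big\rceil\,(n+2L)$$

*samples whose output, for every $P\in\mathcal P$, is $(r,\beta)$-faithful with probability at least $1-31\varepsilon/\alpha$.*

*(b) For an arbitrary family, $N=\lceil2H/\varepsilon^2\rceil(n+\lceil\varepsilon^{-2}\rceil)$ samples give the same conclusion with probability at least $1-2\varepsilon/\alpha$. Here the learner only needs non-robust advantage: $\mathbb E[P(h=1)-Q(h=1)]\ge\alpha$.*

In the usual scaling, part (a) gives $N=O(n)$. Together with (1), it shows that robust learning and faithful generation are equivalent up to constant factors in sample size, radius and accuracy. In this sense, adversarial training on a learned proxy is an optimal use of the data on every isoperimetric family.

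The factor gained in (a) over (b) comes from robustness. An ordinary classifier answers one binary question about an image, which is worth at most one bit. The margin of a robust classifier is Lipschitz, so it is nearly constant on each component outside a set of mass $e^{-\kappa}$. A surprising value of the margin is therefore worth order $\kappa$ nats.

The obstacle is that surprise must be measured against our current prediction of the data. That prediction is an enormous mixture and need not be concentrated. We overcome this with a regularity lemma that splits any distribution using few enough Lipschitz features for a union bound to apply.

**Theorem 2 (The overhead is optimal).** *Let $k\ge1$, $b\ge4$, $1\le n\le2^b$, $d=30kb$ and $\gamma=d/512$. In the $\ell_1$ norm, there is a family on $\{0,1\}^d$ such that:*

1. *every member is $(\gamma/4,\ 2^{-22}k-\log2)$-concentrated;*
2. *a learner with $n$ samples has expected advantage at least $1/32$ at radius $2\gamma$ on every pair of distinct members;*
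3. *any generator that is $(\gamma,1/100)$-faithful with probability at least $1/2$ on every member needs at least $nb/32$ samples.*

Take $H=d\log2$. For large $k$ we have $b=\Theta(H/\kappa)$, which matches Theorem 1(a). For $k=1$ we have $b=\Theta(H)$, which matches Theorem 1(b).

### 2.2 How much data does robustness need? Counting with robust discriminators

Let $M(r,\beta)$ be the largest number of members of $\mathcal P$ with pairwise $\mathrm{Adv}_r>\beta$.

**Corollary 3 (Entropy characterization).**

*(a) Let the members of $\mathcal P$ be isoperimetric, with $\varepsilon=\alpha/62$. Every $(r,\beta;\gamma,\alpha)$-learner has*

$$n\ge\frac{\log M(2r,2\beta)-2}{2HT}-2L.$$

*(b) Let every member of $\mathcal P$ be $(s,\kappa)$-concentrated, with $\kappa\ge6\log2$. Then $\lceil4\kappa^{-1}\log(M(r,1/2)^2/\delta)\rceil$ samples give a $(3r+6s,2e^{-\kappa})$-faithful proxy with probability at least $1-\delta$.*

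By (1), part (b) also gives a robust learner. For concentrated families in the usual scaling, robust sample complexity is therefore $\Theta(1+(\log M)/d)$, up to constant-factor changes of radius.

### 2.3 Which proxy should we train? Exchanging robustness for likelihood

Theorem 1 concerns learners that handle every separable pair in a family. The next result applies to each task separately and needs no family.

For a finite set $V$ of 1-Lipschitz functions, let $\rho_V(x,x')=\max_{f\in V}|f(x)-f(x')|$, with $\rho_\emptyset=0$. Put $\eta=e^{-\kappa/3}$ and $\theta=2\gamma-2s$.

**The classifier $\mathrm{NN}(\mu)$ of an unlabeled proxy $\mu$.**

1. Start with $V=\emptyset$. While some 1-Lipschitz $f$ satisfies
$$\Pr_{(z,z')\sim\mu\otimes\mu}\big[\,|f(z)-f(z')|\ge\theta>\rho_V(z,z')\,\big]\ge\eta^2,\tag{3}$$
add it to $V$. Call the result $V(\mu)$.
2. Draw $L$ labeled real samples. Keep a largest subset in which differently labeled points are at $\rho_V$-distance at least $2\gamma-4s$.
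3. Classify an input by its $\rho_V$-nearest kept point.

All choices are made by a fixed rule. Step 1 uses only the proxy, and each feature it adds robustly discriminates between parts of the proxy.

For a generator $\mathcal G$ run on samples from $D_X$, let $\mathrm{Loss}_D(\mathcal G)=\mathbb E\,\mathrm{KL}(D_X\|\mu)$, where $\mu$ is its output. This is the test log-loss up to an additive constant. For a supervised learner $\mathcal A$ with output $h$, define the *robustness gap*

$$\Delta_D(\mathcal A,\mathcal G)=\mathbb E\,\mathrm{Acc}_\gamma(h,D)-\mathbb E\,\mathrm{Acc}_{\gamma-3s}(\mathrm{NN}(\mu),D).$$

**Theorem 4 (A robustness gap is a likelihood gap).**

*(a) For every isoperimetric $D$ and every $\mu$,*

$$\mathbb E\,\mathrm{Acc}_{\gamma-3s}(\mathrm{NN}(\mu),D)\ge\max_h\mathrm{Acc}_\gamma(h,D)-9\varepsilon-\frac{6\,\mathrm{KL}(D_X\|\mu)}\kappa.$$

*(b) Let $\mathcal A$ use $n$ labeled samples and $\mathcal G$ use $m\ge n$ unlabeled samples. Put $q=L+\lceil n\log|\mathcal Y|/(\varepsilon\kappa)\rceil$. There is a generator $\mathcal G^+$ using $m+q$ unlabeled samples such that, for every isoperimetric $D$,*

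$$\mathrm{Loss}_D(\mathcal G^+)\le\mathrm{Loss}_D(\mathcal G)-\frac\kappa6\big(\Delta_D(\mathcal A,\mathcal G)-15\varepsilon\big).$$

*(c) Take $H=\log|\mathcal X|$. For every such $\mathcal A$, one generator using $n+Tq$ unlabeled samples has gap at most $21\varepsilon$ on all isoperimetric $D$.*

In the usual scaling, $n+Tq=(1+O(1/d))n+O(1)$.

Part (b) explains how a generator can help without adding information. Fix any distribution over isoperimetric tasks. Suppose the average loss of $\mathcal G$ is within $\varepsilon\kappa$ of the best attainable from $m+q$ samples. Averaging (b) shows that its average gap to *every* learner using $n$ samples is at most $21\varepsilon$.

There is no analogue for clean accuracy. Let $x$ be uniform on $\{0,1\}^d$ and let $y$ be a random nonzero parity of $x$. Both classes are concentrated in $\ell_1$, the uniform proxy is perfect, and $2d$ labels identify the parity with high probability. Yet the proxy with $O(1)$ labels gives accuracy only $1/2+o(1)$.

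Sehwag et al. asked whether some learner can incur a distribution-shift penalty much smaller than their Wasserstein bound. Part (a) gives such a guarantee for robust accuracy once $L$ real labeled samples are allowed. A proxy that puts weight $e^{-\varepsilon\kappa}$ on $D_X$, and the rest arbitrarily far away, costs at most $15\varepsilon$ in accuracy and $3s$ in radius.

## 3 An application: classes that differ in covariance

**Theorem 5.** *There are absolute constants $c,C>0$ such that for every even $d\ge C$ there is a family of discretized centered Gaussians, with $H=d$, having the following properties in $\ell_2$.*

1. *Distinct members satisfy $\mathrm{Adv}_{0.03\sqrt d}\ge0.9$.*
2. *For $C\le\gamma\le c\sqrt d$, attaining expected advantage $1/2$ at radius $\gamma$ on all distinct pairs takes $\Theta(\gamma^2)$ samples.*

Standard classification thus needs $O(1)$ samples, while robustness at a constant fraction of the best radius needs $\Theta(d)$. By Theorem 1(b) and (1), this is the largest possible gap for learners that handle all separable pairs of a family with $H=O(d)$, up to constant factors in the radius.

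The lower bound uses only concentration and a count of the family. Its sharpness at every radius shows that the dependence on $\kappa$ in Theorem 1 is also attained by a natural model.

## 4 Related work

**Sample complexity of robust learning.** Schmidt et al. (2018) proved a gap of about $\sqrt d$ for Gaussian location mixtures in $\ell_\infty$, and Dan et al. (2020) found sharp rates for such mixtures. Bubeck et al. (2018) bounded robust sample complexity from above by log covering numbers, using an argument similar to Lemma 1. For distribution-free learning of VC classes, Hanneke and Shaeiri (2026) showed that robustness has no extra statistical cost. Our setting restricts the distributions and leaves the classifiers free.

**Classification and density estimation.** Hopkins et al. (2025) placed PAC learning under a distribution family strictly between two relaxed forms of density estimation. Those forms concern only events defined by the hypothesis class. Theorem 1 controls all robust discriminators and has a tight overhead. Santurkar et al. (2019) observed empirically that robust classifiers can synthesize images.

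**Unlabeled and synthetic data.** Carmon et al. (2019) and Uesato et al. (2019) showed that unlabeled data close the Gaussian gap. Wei et al. (2021) analyzed self-training under an expansion assumption, and Xing et al. (2022) analyzed adversarial training with generated data. Theorem 4 differs in using only a generator's likelihood and in competing with arbitrary learners.

**Borrowed techniques.** Step (3) is a greedy regularity argument in the style of Frieze and Kannan (1999). Conditioning until little information remains follows Raghavendra and Tan (2012). Theorem 1(b) is a statistical relative of the simultaneous-message bound of Babai and Kimmel (1997), and Theorem 2 adapts the row-and-column equality protocol (Ambainis, 1996). We also use nearest-neighbor pruning (Yang et al., 2020), enumeration of labelings (Hopkins et al., 2022), progressive mixtures (Yang and Barron, 1999), and minimum-distance selection (Yatracos, 1985). Improving a density with a classifier is the idea behind boosted generative models (Grover and Ermon, 2018).

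**Comparison with Sehwag et al. (2022).** Their theory takes a close proxy as given and deduces transfer. We show that, on isoperimetric families, a close proxy can be learned at essentially the cost of robust learning itself. Their observation that diffusion models make better proxies than GANs is consistent with Theorem 4, which rewards coverage of the data. We do not analyze those models.

## 5 Discussion and broader outlook

For concentrated data, a learner that handles every separable pair in a family must see essentially enough data to generate from that family. This conclusion has three limits.

First, our reductions are not computationally efficient. Second, isoperimetry is an idealization. It is especially restrictive in $\ell_\infty$, where Theorem 1(b) is the generally applicable statement. Third, Theorem 1 needs some richness assumption like the one in Definition 3, since classes separated along a known direction can be classified with no data. Theorem 4 needs no such assumption.

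It remains open which classes of Lipschitz features make the search in (3) tractable while preserving the guarantees.

## A Theoretical results

### A.1 Robust discrimination and proof of Lemma 1

We have

$$\mathrm{Adv}_r(P,Q)=\max\{P(A)+Q(B)-1:\ A,B\subseteq\mathcal X,\ \mathrm{dist}(A,B)\ge2r\},\tag{4}$$

where distances to the empty set are infinite. Indeed, the two robust regions of a classifier are $2r$ apart. Conversely, the classifier $\mathbf 1\{\mathrm{dist}(\cdot,A)<r\}$ is robust at radius $r$ on both $A$ and $B$. In particular, $\mathrm{Adv}_r$ is symmetric and continuous in $(P,Q)$.

*Proof of Lemma 1.* The sets $A_y^{t+2r}(h)$ and $\mathcal X\setminus A_y^t(h)$ are at least $2r$ apart. Apply (4). ∎

Suppose $\mathrm{dist}(A,B)\ge4r$, and let $C=\{x\in\mathcal X:\mathrm{dist}(x,A)\ge2r\}$. Applying (4) to $(A,C)$ and to $(\mathcal X\setminus C,B)$ and adding gives

$$\mathrm{Adv}_{2r}(P,Q)\le\mathrm{Adv}_r(P,\mu)+\mathrm{Adv}_r(\mu,Q).\tag{5}$$

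### A.2 Two lemmas about cells

Fix a mixture representation $P=\sum_iw_iR^{(i)}$ for each isoperimetric distribution. If $\hat w$ is the vector of component frequencies in $L$ draws, then

$$\mathbb E\,\mathrm{TV}(\hat w,w)\le\tfrac12\sum_i\sqrt{w_i/L}\le\varepsilon/2.\tag{6}$$

From (2) we also have $\eta\le L^{-2}$, $L\eta\le e^{-\kappa/6}$ and $2/L\le K/L\le\varepsilon$.

Each addition in (3) raises the $\mu\otimes\mu$-mass of $\{\rho_V\ge\theta\}$ by at least $\eta^2$. The procedure therefore stops with $|V|\le\eta^{-2}$, so $|V|e^{-\kappa}\le\eta$.

Fix $\mu$, put $V=V(\mu)$, and let $F$ be a set of at most $K$ further 1-Lipschitz functions. The *cell* of $x$ is

$$C(x)=\{z\in\mathcal X:\rho_{V\cup F}(x,z)\le s\}.$$

Call $x$ *heavy* if $\mu(C(x))\ge\eta$, and *light* otherwise.

For a classifier $h$ we use the 1-Lipschitz functions

$$f_{h,y}=\min\{\mathrm{dist}(\cdot,A^\gamma_y(h)),\,2\gamma\}.$$

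The function $f_{h,y}$ equals $0$ on $A^\gamma_y(h)$, and equals $2\gamma$ on $A^\gamma_{y'}(h)$ for $y'\ne y$.

**Lemma 2 (Heavy points are already separated).** *If $x,x'$ are heavy and $\rho_F(x,x')\ge2\gamma$, then $\rho_V(x,x')\ge2\gamma-4s$.*

*Proof.* Choose $f\in F$ with $|f(x)-f(x')|\ge2\gamma$. Every $(z,z')\in C(x)\times C(x')$ has $|f(z)-f(z')|\ge\theta$, and these pairs have mass at least $\eta^2$. Since (3) fails for $f$, one of them has $\rho_V(z,z')\ge\theta$. The triangle inequality gives $\rho_V(x,x')\ge\theta-2s$. ∎

**Lemma 3 (Light points improve the likelihood).** *Let $P$ be isoperimetric with $\mathrm{KL}(P\|\mu)<\infty$. Draw $L$ fresh samples from $P$, and let $U$ be the union of the cells of the light ones. Put $\mu^+=\frac12\mu+\frac12\mu(\cdot\mid U)$, or $\mu^+=\mu$ if $\mu(U)=0$. For an independent $Z\sim P$,*

$$\mathbb E\log\frac{\mu^+(Z)}{\mu(Z)}\ge\frac\kappa6\big(P(\mathrm{light})-8\varepsilon\big).$$

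*Proof.* We have $\mu(U)\le L\eta\le e^{-\kappa/6}$. On the support of $\mu$, which contains that of $P$, it follows that

$$\log(\mu^+/\mu)\ge(\kappa/6)\mathbf 1_U-\log2.$$

Let $X^*$ be the first of the $L$ samples that comes from the same component as $Z$. If there is none, let $X^*$ be an extra draw from that component. This exception has probability $\sum_iw_i(1-w_i)^L\le K/L\le\varepsilon$.

Given their component, $X^*$ and $Z$ are independent draws from it. Hence $X^*\sim P$, and a union bound gives

$$\Pr[Z\notin C(X^*)]\le(|V|+K)e^{-\kappa}\le2\eta\le\varepsilon.$$

Thus $\Pr[Z\in U]\ge P(\mathrm{light})-2\varepsilon$. Finally, $\log2\le\varepsilon\kappa$. ∎

### A.3 Proof of Theorem 1

We first build a generator for each finitely supported prior $\pi$ on $\mathcal P$, and then remove the prior. Write $\mathcal A$ for the learner. Call $P,Q$ *far* if $\mathrm{Adv}_r(P,Q)>\beta$.

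Let $P\sim\pi$, let $Z$ be a fresh sample from $P$, and let $\mu=\mathbb E_\pi P$ be the law of $Z$.

**Step 1: one round for part (a).** Draw $X_1,\dots,X_L$ from $P$, and let $R_1,\dots,R_L$ be the components they come from. Given $X_{1:L}$, let $(Q,R'_{1:L})$ be a conditionally independent copy of $(P,R_{1:L})$. Thus $Q$ is a posterior sample.

Let $p=\Pr[P,Q\text{ are far}]$, and let $J$ be the mutual information between $Z$ and $n+2L$ other samples from $P$. We claim that

$$\alpha p\le19\varepsilon+12J/\kappa.\tag{7}$$

Draw fresh $S\sim P^n$ and $S'\sim Q^n$. Run $h=\mathcal A(S,S')$ and $h'=\mathcal A(S',S)$ with independent seeds. Define cells using $\mu$ and $F=\{f_{h,1},f_{h',1}\}$. The set $V=V(\mu)$ depends only on $\pi$.

Choose $l\in[L]$ uniformly, and draw fresh points $W\sim R_l$ and $W'\sim R'_l$. The whole experiment is symmetric under exchanging $(P,R_{1:L},S,h,W)$ with $(Q,R'_{1:L},S',h',W')$, and this exchange fixes $F$.

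*The features $V$ do not separate $W$ from $W'$.* Given $R_l$, the points $X_l$ and $W$ are independent draws from $R_l$. So $\rho_V(X_l,W)\le s$ except with probability at most $\eta$. By symmetry the same holds for $W'$. Therefore

$$\Pr[\rho_V(W,W')>2s]\le2\eta\le\varepsilon.$$

*The learner often does separate them.* Condition on everything except $l,W,W'$. Then $W$ has law $\hat P=L^{-1}\sum_lR_l$, and $W'$ has law $\hat Q=L^{-1}\sum_lR'_l$. The conditional probability that $W\in A^\gamma_1(h)$ and $W'\in A^\gamma_0(h)$ is at least

$$\max\{\mathrm{Adv}_\gamma(h;P,Q),0\}-\mathrm{TV}(\hat P,P)-\mathrm{TV}(\hat Q,Q).$$

The first term has expectation at least $\alpha p$. By (6) and symmetry, each of the other two has expectation at most $\varepsilon/2$. Hence

$$\Pr[\rho_F(W,W')\ge2\gamma]\ge\alpha p-\varepsilon.$$

*Many points are therefore light.* Since $2s<2\gamma-4s$, Lemma 2 shows that $W$ or $W'$ is light with probability at least $\alpha p-2\varepsilon$. By symmetry these two events have equal probability. By (6), $\Pr[W\text{ is light}]\le\mathbb E\,P(\mathrm{light})+\varepsilon/2$. Thus

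$$\alpha p\le2\,\mathbb E\,P(\mathrm{light})+3\varepsilon.\tag{8}$$

*Light points carry information.* Use $L$ more samples from $P$ to form $\mu^+$ as in Lemma 3. The lemma applies conditionally on $(P,F)$, because $\mu\ge\pi(P)P$.

The distribution $\mu^+$ is computed from $n+2L$ samples of $P$ and independent randomness. In particular, $Q$ and $S'$ are simulated from $X_{1:L}$. The conditional law of $Z$ given the samples maximizes expected log-likelihood, so

$$J\ge\mathbb E\log\frac{\mu^+(Z)}{\mu(Z)}\ge\frac\kappa6\big(\mathbb E\,P(\mathrm{light})-8\varepsilon\big).$$

Combining this with (8) proves (7).

**Step 2: a round with little information.** Split the $N$ samples into blocks $B_1,\dots,B_T$ of size $n+2L$. The chain rule and data processing give

$$\sum_{t=1}^TI(Z;B_t\mid B_{<t})\le I(Z;P)\le\mathbb E\,\mathrm{KL}(P\|\nu)\le H.$$

Choose $t$ whose term is at most $H/T\le\varepsilon\kappa$. The generator outputs a posterior sample given $B_{<t}$ and the first $L$ points of $B_t$.

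Apply (7) to the posterior given $B_{<t}$, and average over $B_{<t}$. The output is far from $P$ with probability at most $31\varepsilon/\alpha$.

**Step 3: part (b).** Let $P,Q$ be independent draws from $\pi$, far with probability $p$. Draw $S\sim P^n$ and $S'\sim Q^n$. Give them to $\mathcal A$ in random order, and let $U$ be the set that its output labels $1$.

Then $\mathbb E|P(U)-Q(U)|\ge\alpha p$. By symmetry and the triangle inequality, $\mathbb E|P(U)-\mu(U)|\ge\alpha p/2$.

Draw $\lceil\varepsilon^{-2}\rceil$ more samples from $P$. Let $\mu'$ be the conditional law of $Z$ given these samples, $S$ and $U$. As a posterior mean, $\mu'(U)$ estimates $P(U)$ in mean square at least as well as the empirical frequency of $U$ in the new samples. So $\mathbb E|\mu'(U)-P(U)|\le\varepsilon/2$.

Pinsker's inequality now gives

$$\frac{\alpha p-\varepsilon}2\le\mathbb E\,\mathrm{TV}(\mu',\mu)\le\sqrt{J/2},$$

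where $J$ is the information between $Z$ and $n+\lceil\varepsilon^{-2}\rceil$ samples. Here we used that $U$ is computed from $S$ and independent randomness.

Repeat Step 2 with $\lceil2H/\varepsilon^2\rceil$ blocks, and output a posterior sample given $B_{<t}$. By Jensen's inequality, the failure probability is at most $2\varepsilon/\alpha$.

**Step 4: removing the prior.** Let $\delta$ be the failure bound in either part. For a finite subfamily, restrict outputs to that subfamily. The resulting game is finite, so von Neumann's minimax theorem gives one randomized generator with failure probability at most $\delta$ on each of its members.

In general, a generator is a map from the finite set $\mathcal X^N$ to probability measures on the simplex over $\mathcal X$. These maps form a compact set in the weak topology. The set $\{\mu:\mathrm{Adv}_r(P,\mu)>\beta\}$ is open by (4), so the generators with failure probability at most $\delta$ at $P$ form a closed set. We have just shown that these closed sets have the finite intersection property. Their intersection over all $P\in\mathcal P$ is therefore nonempty. ∎

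### A.4 Proof of Corollary 3

**(a)** Theorem 1(a) gives a generator with $N=T(n+2L)$ samples and success probability at least $1/2$. Draw $P$ uniformly from a packing of size $M=M(2r,2\beta)$. By (5), a faithful proxy identifies $P$. The samples carry at most $NH$ nats about $P$, so Fano's inequality gives $NH\ge\frac12\log M-\log2$. Rearranging proves the claim.

**(b)** Let $m_P(f)$ be the smallest median of $f$ under $P$. Comparing with an independent draw on the other side of the median gives $P(|f-m_P(f)|>s)\le2e^{-\kappa}$ for 1-Lipschitz $f$. Define the pseudometric

$$\omega(P,Q)=\max_{f\ \text{1-Lipschitz}}|m_P(f)-m_Q(f)|.$$

The maximum exists because $\mathcal X$ is finite. We use two facts.

- If $\omega(P,Q)\ge2r+2s$, then $\mathrm{Adv}_r(P,Q)\ge1-4e^{-\kappa}>1/2$. To see this, apply (4) to the sets where a maximizing $f$ is within $s$ of each median.
- If $\mathrm{Adv}_{r'}(P,Q)>2e^{-\kappa}$, then $\omega(P,Q)\ge2r'-2s$. Indeed, the optimal sets in (4) have $P(A),Q(B)>2e^{-\kappa}$. So $f=\mathrm{dist}(\cdot,A)$ has $m_P(f)\le s$ and $m_Q(f)\ge2r'-s$.

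By the first fact, a largest packing $P_1,\dots,P_M$, with $M=M(r,1/2)$, is a $u$-net for $\omega$, where $u=2r+2s$. For each pair in the net, choose a function attaining $\omega$.

With $N$ samples, all empirical medians of these functions are within $s$ of their true medians, except with probability at most

$$M^2\,2^N(2e^{-\kappa})^{N/2}\le M^2e^{-\kappa N/4}\le\delta.$$

Output the $P_j$ whose medians are uniformly closest to the empirical ones. If $\omega(P,P_i)\le u$, then both $P_i$ and $P_j$ have discrepancy at most $u+s$. Hence $\omega(P_i,P_j)\le2u+2s$, and $\omega(P,P_j)\le6r+8s$. The second fact, with $r'=3r+6s$, shows that $P_j$ is faithful. ∎

### A.5 Proof of Theorem 4

**Lemma 4.** *Let $D$ be isoperimetric. Fix $\mu$ and $h$, and define cells using $F=\{f_{h,y}:y\in\mathcal Y\}$. Then*

$$\mathbb E\,\mathrm{Acc}_{\gamma-3s}(\mathrm{NN}(\mu),D)\ge\mathrm{Acc}_\gamma(h,D)-D_X(\mathrm{light})-\varepsilon.$$

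*Proof.* By Lemma 2, the labeled samples $(x,y)$ with $x$ heavy and $x\in A_y^\gamma(h)$ form an admissible subset in step 2 of the construction. So the expected kept fraction is at least $\mathrm{Acc}_\gamma(h,D)-D_X(\mathrm{light})$.

The total weight of the components represented among the kept points is at least the kept fraction minus $\mathrm{TV}(\hat w,w)$. By (6), this correction has expectation at most $\varepsilon/2$.

A test point $z$ is within $\rho_V$-distance $s$ of every labeled sample from its own component, except with probability at most $L\eta\le\varepsilon/2$.

Suppose this holds and the component of $z$ has a kept point $x$. Then $x$ has the same label as $z$. If $\|z'-z\|<\gamma-3s$, then $\rho_V(z',x)<\gamma-2s$. Every kept point $x'$ with another label satisfies

$$\rho_V(z',x')>(2\gamma-4s)-(\gamma-2s)=\gamma-2s.$$

So $z'$ receives the correct label. ∎

**(a)** We may assume the divergence is finite. The left side in Lemma 3 equals $\mathrm{KL}(D_X\|\mu)-\mathbb E\,\mathrm{KL}(D_X\|\mu^+)$, which is at most $\mathrm{KL}(D_X\|\mu)$. Hence

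$$D_X(\mathrm{light})\le8\varepsilon+6\,\mathrm{KL}(D_X\|\mu)/\kappa.$$

Apply Lemma 4 with an optimal $h$.

**(b)** The generator $\mathcal G^+$ first runs $\mathcal G$ on $m$ samples to obtain $\mu$. For each labeling $\mathbf y\in\mathcal Y^n$ of the first $n$ samples, it runs $\mathcal A$ to obtain $h_{\mathbf y}$. Using the next $L$ samples, it forms the distribution $\mu^+_{\mathbf y}$ of Lemma 3 for the features of $h_{\mathbf y}$.

We may assume $\mathrm{Loss}_D(\mathcal G)<\infty$. For the unseen true labeling $\mathbf Y$, the classifier $h_{\mathbf Y}$ is distributed as the output of $\mathcal A$ on $D$. Lemma 4 therefore gives $\mathbb E\,D_X(\mathrm{light})\ge\Delta_D-\varepsilon$. Lemma 3 then gives

$$\mathbb E\min_{\mathbf y}\mathrm{KL}(D_X\|\mu^+_{\mathbf y})\le\mathrm{Loss}_D(\mathcal G)-\frac\kappa6(\Delta_D-9\varepsilon).$$

It remains to combine the candidates using the last $q'=q-L$ samples. Put a uniform prior on the candidates, and let $\bar\mu_t$ be the Bayes predictive distribution after $t$ of these samples. Conditionally on the candidates, the chain rule gives

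$$\sum_{t=0}^{q'-1}\mathbb E\,\mathrm{KL}(D_X\|\bar\mu_t)=\mathrm{KL}\Big(D_X^{\otimes q'}\,\Big\|\,|\mathcal Y|^{-n}\sum_{\mathbf y}(\mu^+_{\mathbf y})^{\otimes q'}\Big)\le q'\min_{\mathbf y}\mathrm{KL}(D_X\|\mu^+_{\mathbf y})+n\log|\mathcal Y|.$$

Output $\bar\mu_t$ for a uniform $t<q'$. This adds at most $n\log|\mathcal Y|/q'\le\varepsilon\kappa$ to the loss, which proves (b).

**(c)** Let $\mathcal G_0$ take $n$ samples and output the uniform distribution. Put $\mathcal G_{j+1}=\mathcal G_j^+$. Losses are nonnegative and $\mathrm{Loss}_D(\mathcal G_0)\le H$. Summing (b) gives

$$\frac1T\sum_{j=0}^{T-1}\Delta_D(\mathcal A,\mathcal G_j)\le15\varepsilon+\frac{6H}{\kappa T}\le21\varepsilon.$$

Run $\mathcal G_j$ for a uniform $j<T$. ∎

### A.6 Tightness: proof of Theorem 2

**Construction.** Consider arrays $B=(B_{ij})_{i\in[k],j\in[n]}$ of matrices in $\mathbb F_2^{b\times b}$. Greedy packing gives at least $2^{kn(b^2/2-1)}\ge2^{knb^2/4}$ arrays, any two of which differ in at least half of the positions $(i,j)$.

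The Gilbert–Varshamov bound also gives a code $\mathrm{Enc}:\{0,1\}^{5b}\to\{0,1\}^{30b}$ of relative distance at least $1/4$, because the binary entropy of $1/4$ is below $5/6$.

A sample from $P_B$ has $k$ independent blocks. Block $i$ is

$$\mathrm{Enc}(j,\,u,\,v,\,B_{ij}u,\,v^\top B_{ij}),$$

where $j\in[n]$ and $u,v\in\mathbb F_2^b$ are uniform.

**Concentration.** For 1-Lipschitz $f$, the variable $f(X)-f(X')$ has mean zero and depends on $2k$ independent blocks. Each block changes it by at most $d/k$. McDiarmid's inequality bounds its two-sided tail at $s$ by $2e^{-ks^2/d^2}$. Take $s=\gamma/4=2^{-11}d$.

**The learner.** Say that a test tuple $(j',u',v',a',c')$ *conflicts* with a training tuple $(j,u,v,a,c)$ in the same block if $j=j'$ and $v^\top a'\ne cu'$. Let $A$ be the set of valid encodings that have no conflict with the $n$ training samples from $P_B$. Output $\mathbf 1\{\mathrm{dist}(\cdot,A)<2\gamma\}$.

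Every sample from $P_B$ lies in $A$, so it is classified robustly at radius $2\gamma$.

Now take a test sample from $P_{B'}$, with $B'\ne B$. In each block, its index $j$ appears in the training data with probability at least $1/2$. If it does and $B_{ij}\ne B'_{ij}$, then $v^\top(B'_{ij}-B_{ij})u'\ne0$ with probability at least $1/4$. The expected fraction of conflicting blocks is thus at least $1/16$.

With probability at least $1/32$, this fraction is at least $1/32$. The test sample is then at distance at least $d/128=4\gamma$ from $A$, and is classified robustly at radius $2\gamma$. The expected advantage is therefore at least $1/32$.

**The generator.** The previous paragraph shows that distinct members have $\mathrm{Adv}_{2\gamma}\ge1/32>2/100$. By (5), a $(\gamma,1/100)$-faithful proxy identifies $B$. Each sample carries at most $2kb$ bits about $B$. Fano's inequality gives $2kbN\ge knb^2/8-1$. Since $b\ge4$, this yields $N\ge nb/32$. ∎

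### A.7 Proof of Theorem 5

Below, $c$ and $C$ denote absolute constants that may change between occurrences.

**The family.** For a subspace $E$ of dimension $d/2$ with orthogonal projection $\Pi_E$, put $\Sigma_E=\frac14I+\frac34\Pi_E$.

We use concentration on $SO(d)$: a function that is $\lambda$-Lipschitz in Frobenius norm exceeds its Haar mean by $t$ with probability at most $e^{-cdt^2/\lambda^2}$ (Meckes, 2019, Chapter 5). The function $O\mapsto\mathrm{tr}(\Pi_EO\Pi_EO^\top)$ has mean $d/4$ and is $2\sqrt d$-Lipschitz. A union bound therefore gives $e^{cd^2}$ subspaces with pairwise $\mathrm{tr}(\Pi_E\Pi_{E'})\le3d/8$.

Define $P_E$ by drawing from $N(0,\Sigma_E)$, projecting onto the ball of radius $2\sqrt d$, and rounding to a fixed finite grid with error at most $1/d$. The projection moves the point with probability at most $e^{-cd}$.

We have $\mathrm{KL}(N(0,\Sigma_E)\|N(0,I))\le d$, so data processing allows $H=d$. Gaussian concentration shows that $P_E$ is $(\gamma/4,c\gamma^2)$-concentrated for $\gamma\ge C$.

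**Separation.** Before discretization, the 1-Lipschitz function $\|\Pi_Ex\|$ has second moment $d/2$ under $\Sigma_E$ and at most $13d/32$ under $\Sigma_{E'}$. Its variance is at most $1$ in both cases. Since $\sqrt{1/2}-\sqrt{13/32}>0.069$, equation (4) gives $\mathrm{Adv}_{0.03\sqrt d}(P_E,P_{E'})\ge0.9$ for large $d$.

**Lower bound.** Apply Corollary 3(a) with $r=0.015\sqrt d$, $\beta=0.4$, $\alpha=1/2$, $K=2$ and $s=\gamma/4$. Condition (2) holds for $\gamma\ge C$. We have $\log M\ge cd^2$, $T\le Cd/\gamma^2$ and $L\le C$. Hence $n\ge c\gamma^2-C$, which is $\Omega(\gamma^2)$ once $\gamma$ exceeds a large enough constant.

**Upper bound.** Let $C\le n\le d$, and let $\Xi$ be the matrix whose rows are the $n$ samples from $P_E$. With probability at least $1-e^{-cd}$, we have $\|\Xi\|_{\mathrm{op}}\le4\sqrt d$ and neither the training samples nor the test point is moved by the projection. On this event, rounding changes $\|\Xi x\|$ by $O(1)$.

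Before discretization, and conditionally on $x$, the variable $\|\Xi x\|^2$ has the law of $(x^\top\Sigma_Ex)\chi_n^2$. For $x\sim N(0,\Sigma_{E'})$, the quadratic form has variance $O(d)$ and mean

$$\mathrm{tr}(\Sigma_E\Sigma_{E'})=\frac d4+\frac9{16}\mathrm{tr}(\Pi_E\Pi_{E'}).$$

This mean is $68d/128$ if $E'=E$, and at most $59d/128$ otherwise.

Thus, with probability at least $0.95$ in each case, $\|\Xi x\|/\sqrt{nd}$ is at least $0.715$ for $x\sim P_E$ and at most $0.695$ for $x\sim P_{E'}$. On the event above, this statistic is $4/\sqrt n$-Lipschitz in $x$. Thresholding it at $0.705$ gives expected advantage at least $1/2$ at radius $\sqrt n/400$. So $n=\lceil(400\gamma)^2\rceil$ samples suffice for $C\le\gamma\le c\sqrt d$. ∎
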